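\documentclass{article}

\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{$XX^{t}$ Can Be Faster, by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rybin, Zhang and Luo that, for a
$4\times4$ block matrix $X$, the product $XX^{t}$ can be computed with $26$
general products and $8$ recursive calls. Earlier proofs expand lists of
products found by computer. Ours applies one Strassen-type identity, verified
in two lines, to three overlapping $2\times2$ products. The resulting
algorithm, OXTX, performs exactly as many multiplications as their algorithm
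RXTX, and it needs $92$ block additions instead of $100$.
\end{abstract}

\section{Introduction}

\begin{table}[H]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & RXTX & Gram-18 & OXTX\\
 & \citep{rybin2025} & \citep{yang2026} & (this paper)\\
\hline
General products, recursive calls & $26,\ 8$ & $18,\ 14$ & $26,\ 8$\\
\hline
Asymptotic constant & $26/41$ & $18/35$ & $26/41$\\
\hline
Multiplications for $n=4$ & $34$ & $32$ & $34$\\
\hline
Block additions & $100$ & $220$ & $92$\\
\hline
Products to expand in the proof & $34$ & $32$ & $7$\\
\hline
\end{tabular}
\caption{Three algorithms for $XX^{t}$ on $4\times4$ blocks. The asymptotic
constant is the limiting number of multiplications relative to Strassen's
algorithm. The figure $220$ is reported without reuse of common
subexpressions.}
\end{table}

\begin{algorithm}[H]
\caption{OXTX: computing $XX^{t}$ from three overlapping $2\times2$ products}
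\label{alg:oxtx}
\begin{algorithmic}[1]
\Statex \textbf{Input:} an $n\times m$ matrix $X$, with $4\mid n$ and
$4\mid m$, cut into block rows $X_1,X_2,X_3,X_4$ of equal height.
\Statex \textbf{Output:} the blocks $C_{ij}=X_iX_j^{t}$ of $XX^{t}$, for
$i\le j$.
\Statex The letters $a,\dots,h$ denote left and right halves of block rows, of
size $(n/4)\times(m/2)$.
\State $(a\ \ b)\gets X_1$, \quad $(c\ \ d)\gets X_4$
\State $p_1\gets a(c-d)^{t}$, \quad $p_2\gets(a+b)d^{t}$
  \Comment{shared by all three calls}
\Function{Extend}{$u,v$}
  \State $(e\ \ f)\gets u$, \quad $(g\ \ h)\gets v$
  \State $\alpha\gets(a+b)+f$, \quad $\beta\gets g-(c-d)$
  \State $m_1\gets\alpha\beta^{t}$, \quad $m_2\gets(\alpha+e)(c-g)^{t}$,
    \quad $m_3\gets(b+f)(h-\beta)^{t}$
  \State $s_1\gets eg^{t}$, \quad $s_2\gets fh^{t}$
    \Comment{recursive in the first two calls}
  \State \Return $(m_1+m_3+p_1-s_2,\ \ m_1+m_2-p_2+s_1,\ \ s_1+s_2)$
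\EndFunction
\State $C_{14}\gets p_1+p_2$
\State $(C_{12},C_{24},C_{22})\gets\textsc{Extend}(X_2,X_2)$
\State $(C_{13},C_{34},C_{33})\gets\textsc{Extend}(X_3,X_3)$
\State $(P,Q,T)\gets\textsc{Extend}(X_2+X_4,\ X_1+X_3)$
\State $C_{11}\gets P-C_{13}$, \quad $C_{44}\gets Q-C_{24}$, \quad
  $C_{23}\gets T-(C_{12}+C_{14}+C_{34})^{t}$
\Statex Every product is evaluated by halving the columns once more:
$(U'\ \ U'')(V'\ \ V'')^{t}=U'(V')^{t}+U''(V'')^{t}$.
\end{algorithmic}
\end{algorithm}

The algorithm of \citet{strassen1969} multiplies $n\times n$ matrices with
$n^{\log_2 7}$ multiplications. The Gram matrix $XX^{t}$, familiar from least
squares and covariance estimation, is cheaper because it is symmetric. The
obvious recursion on $2\times2$ blocks costs asymptotically $2/3$ of a general
product. \citet{rybin2025} lowered this constant to $26/41$ over the reals,
and the count for $n=4$ from $38$ to $34$. Their algorithm RXTX was found by
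reinforcement learning and integer programming, and a second search brought
its block additions down to $100$.

We show that these bounds can be reached without any search. A $2\times2$
product can be computed with seven multiplications so that two of them depend
only on the first row of the left factor and the first column of the right
factor. Three such products with that row and column in common therefore cost
$2+3\cdot5=17$ multiplications. Three suitable products determine the Gram
matrix of a $4\times2$ block matrix, and doubling the number of block columns
gives $34$. Algorithm~\ref{alg:oxtx}, which we call OXTX (O for overlapping),
is the whole construction.

What we prove is the existence of an algorithm with the block structure and
the counts of Theorems~1 and~2 of \citet{rybin2025}: the same number of
multiplications, and fewer operations in total. The list of products is
different from theirs, and nothing from their paper is used in the proof.

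\subsection{Related Works}

The recursion with constant $2/3$ appears in \citet{dumas2008} and
\citet{arrigoni2021}. After RXTX, \citet{khoruzhii2025} used flip graph search
to find a scheme with $17$ products on $3\times3$ blocks, and a scheme with
$34$ products on $4\times4$ blocks that gives the constant $22/37$.
\citet{yang2026} reached $18/35$ by numerical optimization, and proved their
scheme by a computer expansion of its $32$ products. These constants are
better than $26/41$, and we do not improve on them. Our contribution is the
short proof.

Our construction combines three earlier ideas. The seven products in
Algorithm~\ref{alg:oxtx} come from Winograd's variant of Strassen's algorithm,
as printed in \citet[Algorithm~1]{dumas2020}. Up to sign, they are what it
computes on the block rows $u,\ u+X_1$ and the block columns
$v^{t},\ X_4^{t}$. Sharing products between overlapping $2\times2$ subproblems
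goes back to the algorithm of \citet{hopcroft1971} for multiplying $p\times2$
by $2\times n$ matrices. Arranging for some of Winograd's products to be
recursive calls is the approach of \citet{dumas2020}. They obtain the constant
$1/2$, but need a matrix $Y$ with $YY^{t}=-I$, which does not exist over the
reals.

\section{Analysis of OXTX}

Entries may lie in $\mathbb{R}$ or in any other commutative ring. A
subtraction counts as an addition, and a transposition costs no arithmetic.
General products are computed by the Strassen--Winograd algorithm, which uses
$7$ products and $15$ additions of half-size blocks
\citep[Algorithm~1]{dumas2020}. For $n\times n$ inputs we write
\begin{itemize}
\item $R(n)$ for the multiplication count of OXTX;
\item $S(n)$ for that of the $2\times2$ recursion, which evaluates the three
upper blocks of $XX^{t}$ from their definition with $4$ recursive calls, $2$
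general products and $3$ block additions;
\item $M(n)$ for that of a general product;
\item $R_+(n)$, $S_+(n)$, $M_+(n)$ for the same counts with additions included.
\end{itemize}
All six counts equal $1$ at $n=1$. The recurrences $M(n)=7M(n/2)$ and
$M_+(n)=7M_+(n/2)+15(n/2)^2$ give $M(n)=n^{\log_2 7}$ and
$M_+(n)=6M(n)-5n^2$.

\subsection{Correctness}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:oxtx} computes $XX^{t}$.
\end{lemma}

\begin{proof}
First, $p_1+p_2=ac^{t}+bd^{t}=X_1X_4^{t}$. Inside \textsc{Extend} we have
$s_1+s_2=uv^{t}$. Since $\alpha-(b+f)=a$ and $\beta+(c-g)=d$, we also have
\begin{align*}
m_1+m_3&=a\beta^{t}+(b+f)h^{t}=(ag^{t}+bh^{t})-p_1+s_2,\\
m_1+m_2&=\alpha d^{t}+e(c-g)^{t}=(ec^{t}+fd^{t})+p_2-s_1.
\end{align*}
Hence
\[
\textsc{Extend}(u,v)=\bigl(X_1v^{t},\ uX_4^{t},\ uv^{t}\bigr).
\]
So the first two calls return the six blocks claimed, and the third returns
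\begin{align*}
P&=X_1(X_1+X_3)^{t}=C_{11}+C_{13},\\
Q&=(X_2+X_4)X_4^{t}=C_{24}+C_{44},\\
T&=(X_2+X_4)(X_1+X_3)^{t}=C_{23}+C_{21}+C_{41}+C_{43}.
\end{align*}
As $C_{ji}=C_{ij}^{t}$, the last step recovers $C_{11}$, $C_{44}$ and
$C_{23}$. This accounts for all ten blocks with $i\le j$.
\end{proof}

\subsection{Number of multiplications}

\begin{theorem}\label{thm:mult}
If $4$ divides $n$ and $m$, then OXTX computes $XX^{t}$ for an $n\times m$
matrix $X$ from $26$ general products $UV^{t}$ and $8$ recursive calls
$UU^{t}$, all with factors of size $(n/4)\times(m/4)$. When $n=m$ is a power
of $4$,
\[
R(n)=\frac{26}{41}n^{\log_2 7}+\frac{15}{41}n^{3/2},
\qquad\text{whereas}\qquad
S(n)=\frac23n^{\log_2 7}+\frac13n^{2}.
\]
In particular $R(4)=34$, $S(4)=38$, and $R(n)/S(n)\to39/41\approx0.95$.
\end{theorem}

\begin{proof}
The output is correct by Lemma~\ref{lem:correct}. The algorithm forms $p_1$,
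$p_2$ and five products in each of three calls, which makes $17$. The first
two calls have $u=v$, so in each of them $s_1=ee^{t}$ and $s_2=ff^{t}$. Thus
$4$ products have the form $UU^{t}$ and $13$ are general. Halving the columns
turns each product into two of the same kind, which gives $8$ and $26$.

Consequently $R(n)=8R(n/4)+26M(n/4)$. Since $M(n)=49M(n/4)$, the difference
$R(n)-\frac{26}{41}M(n)$ is multiplied by $8$ when $n$ is multiplied by $4$.
It equals $\frac{15}{41}$ at $n=1$, so it is $\frac{15}{41}n^{3/2}$. Likewise
$S(n)=4S(n/2)+2M(n/2)$ shows that $S(n)-\frac23M(n)$ is multiplied by $4$ when
$n$ is doubled, so it is $\frac13n^2$.
\end{proof}

\subsection{Total number of operations}

\begin{theorem}\label{thm:ops}
On an $n\times n$ matrix, one level of OXTX uses $92$ additions of
$(n/4)\times(n/4)$ blocks. When $n$ is a power of $4$,
\[
R_+(n)=\frac{156}{41}n^{\log_2 7}-\frac{19}{4}n^{2}+\frac{319}{164}n^{3/2},
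\qquad\text{whereas}\qquad
S_+(n)=4n^{\log_2 7}-\frac74n^{2}\log_2 n-3n^{2}.
\]
\end{theorem}

\begin{proof}
We count the additions in Algorithm~\ref{alg:oxtx} as written, forming $a+b$
and $c-d$ only once.
\begin{itemize}
\item \emph{Factors.} The sums $a+b$ and $c-d$ take $2$ additions of
half-rows, and $X_2+X_4$ and $X_1+X_3$ take $4$. Each call takes $6$, one for
each of $\alpha$, $\beta$, $\alpha+e$, $c-g$, $b+f$, $h-\beta$. A half-row
consists of two blocks, so this gives $2(2+4+3\cdot6)=48$ block additions.
\item \emph{Products.} Adding the two halves of each product takes $17$ in all.
\item \emph{Outputs.} The block $C_{14}$ takes $1$, each return statement takes
$7$, and the last step takes $5$. This gives $1+3\cdot7+5=27$.
\end{itemize}
The total is $48+17+27=92$. Therefore
\[
R_+(n)=8R_+(n/4)+26M_+(n/4)+92(n/4)^2=8R_+(n/4)+156M(n/4)-38(n/4)^2.
\]
It follows that $R_+(n)-\frac{156}{41}M(n)+\frac{19}{4}n^2$ is multiplied by
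$8$ when $n$ is multiplied by $4$. Its value at $n=1$ is $\frac{319}{164}$,
which proves the first formula. For the second,
\[
S_+(n)=4S_+(n/2)+2M_+(n/2)+3(n/2)^2=4S_+(n/2)+12M(n/2)-7(n/2)^2.
\]
So $(S_+(n)-4M(n))/n^2$ starts at $-3$ and decreases by $\frac74$ each time $n$
is doubled.
\end{proof}

The total for RXTX is
$\frac{156}{41}n^{\log_2 7}-\frac{615}{164}n^{2}+\frac{155}{164}n^{3/2}$
\citep[Theorem~2]{rybin2025}. It exceeds $R_+(n)$ by exactly $n^2-n^{3/2}$, so
Theorem~\ref{thm:ops} implies that bound as well. We make no claim about
measured running time.

\section{Design Methodology}

This section explains the choices in Algorithm~\ref{alg:oxtx}. The proofs above
do not depend on it.

\subsection{Description of the three overlapping products}

Together with $p_1$ and $p_2$, a call of \textsc{Extend} evaluates the
$2\times2$ block product
\[
\begin{pmatrix}X_1\\ u\end{pmatrix}
\begin{pmatrix}X_4\\ v\end{pmatrix}^{t}
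=\begin{pmatrix}C_{14}&X_1v^{t}\\ uX_4^{t}&uv^{t}\end{pmatrix}.
\]
Once the corner $C_{14}$ has been paid for, each call yields three blocks for
five products of half-rows, where the definition needs six. There are
$10=1+3\cdot3$ blocks to compute, so three calls suffice if no output is
wasted.

The choices $u=v=X_2$ and $u=v=X_3$ supply the recursive calls, and they leave
$C_{11}$, $C_{44}$ and $C_{23}$ unknown. To reach $C_{11}$ we put $X_1$ into
$v$. To reach $C_{44}$ we put $X_4$ into $u$. To reach $C_{23}$ we put $X_2$
into $u$ and $X_3$ into $v$. This is the third call, and every other term it
produces is a known block or the transpose of one.

\subsection{Example: stopping after two calls}

One can also omit the third call and compute $C_{11}$, $C_{44}$ and $C_{23}$
from their definitions. On half-rows this takes $2+3+3+2=10$ general products
and $8$ products of the form $UU^{t}$. Halving the columns gives $20$ general
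products and $16$ recursive calls. By the argument of Theorem~\ref{thm:mult},
the multiplication count for $n$ a power of $4$ is
\[
\frac{20}{33}n^{\log_2 7}+\frac{13}{33}n^{2}.
\]
This variant needs $36$ multiplications at $n=4$, two more than RXTX, but its
constant $20/33\approx0.606$ is below $26/41\approx0.634$.

\section{Conclusion}

The counts of \citet{rybin2025}, namely $26$ general products, $8$ recursive
calls and the constant $26/41$, follow from three Strassen--Winograd products
that share a corner. The construction works for rectangular blocks over any
commutative ring, has coefficients $\pm1$, and uses eight fewer block additions
than RXTX. We do not know an equally short derivation of the constant $18/35$
of \citet{yang2026}.

\end{document}
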